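\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,bbm,booktabs,algorithm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbbm 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{\bf Exact MinHash: $K$ Independent Hashes\\ in the Space of Less Than One Permutation}
\author{Claude}
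\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Minwise hashing (MinHash) with $K$ independent permutations of $D$ features produces a collision count that is exactly binomial, which is the basis of its confidence intervals, tail bounds and search guarantees. C-MinHash (Li and Li, 2021) stores only two permutations, but it changes this distribution. We show that the distribution can be kept, with \textbf{zero error}, in \textbf{less memory than a single permutation}. We construct $K$ hash functions that occupy $O(D+K\log^2(DK))$ bits in expectation, take polylogarithmic time per hash and per non-zero entry, and collide exactly as independent MinHashes do on every pair of vectors. Independent copies of an exact min-wise family need $\Theta(KD)$ bits, and we prove that no scheme with a uniformly distributed seed needs fewer. More generally, preserving the joint distribution of the sketches of any $r$ vectors requires $(1+o(1))rD$ bits, and this suffices, when $r\leq K=o(D/\log D)$. The construction comes from a theorem on arbitrary streaming sketches: every sketch of binary data with $s\geq\log D$ bits of state and $s$ random bits per feature can be simulated exactly from $O(D+s\log s)$ stored bits. Its one-time set-up is exponential in $\poly(s)$. For MinHash we give a second construction, a logarithmic factor larger than the optimum, whose set-up takes expected polynomial time.
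\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

We identify a non-zero binary vector in $\{0,1\}^D$, $D\geq2$, with the set of its non-zero locations. The Jaccard similarity of two such vectors is
\begin{equation*}
J(\bm v,\bm w)=\frac{|\bm v\cap\bm w|}{|\bm v\cup\bm w|}.
\end{equation*}
Minwise hashing, or MinHash~\citep{Broder97,BCFM00}, estimates $J$ from short sketches, and is a basic tool in duplicate detection and near neighbor search. All vectors must be sketched with the same random permutations, so these permutations have to be stored. This paper determines how much must be stored if the sketches are to behave exactly as the theory assumes. Logarithms are in base 2.

\subsection{A Review of MinHash and C-MinHash}

Given permutations $\pi_1,\dots,\pi_K$ of $[D]=\{1,\dots,D\}$, the $k$-th hash of a non-empty set $S$ is its \emph{winner}
\begin{equation}\label{eq:hash}
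h_k(S)=\argmin_{i\in S}\pi_k(i).
\end{equation}
Recording the minimal value in place of the winner gives the same collisions. We have $h_k(\bm v)=h_k(\bm w)$ if and only if $h_k(\bm v\cup\bm w)\in\bm v\cap\bm w$. For independent uniform permutations the $K$ collision indicators are therefore independent Bernoulli$(J)$ variables, and
\begin{equation}\label{eq:binomial}
\sum_{k=1}^K\one\{h_k(\bm v)=h_k(\bm w)\}\sim\mathrm{Binomial}(K,J).
\end{equation}
Applications use much more than the mean and variance of \eqref{eq:binomial}. A guarantee for all pairs in a dataset uses its far tails, and the analysis of a search index uses the probability that a whole group of hashes collides.

The $K$ permutations take $\Theta(KD\log D)$ bits. Each can be drawn from an exactly min-wise independent family of size $2^{\Theta(D)}$~\citep{BCFM00,TIS00}, which brings the total to $\Theta(KD)$. To our knowledge this was the smallest memory known to give \eqref{eq:binomial}.

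\citet{LiLi21a} proposed C-MinHash, which shuffles the data with one permutation and then uses $K$ circulant shifts of a second. Its estimator is unbiased and has smaller variance than that of MinHash. \citet{KHW26} repaired a step in the variance calculation and extended the method to other estimators, and \citet{LiLi21b} studied a slightly biased version with one permutation. These results concern the first two moments. The sketches of \citet{Ertl17} and \citet{DKT17} also reduce the variance, and are exactly unbiased when their hash functions are fully random.

If a small error is allowed, far less memory is needed. This is the subject of approximate min-wise hashing~\citep{Indyk01,CHL25,CHLW26} and of pseudorandom generators for streaming~\citep{Nisan92,Indyk06,KPTW23}. The aim of \citet{LiLi21a} is different: they want a scheme of affordable size whose behavior agrees with the theory without any error term. They close by remarking that exactly binomial behavior calls for $K$ independent permutations.

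\subsection{From Two Moments to the Whole Distribution}

As a statement about the distribution \eqref{eq:binomial}, that remark is correct for every scheme built from independent uniform permutations of $[D]$. Indeed, any scheme with a uniformly distributed seed needs $\Omega(KD)$ bits (Proposition~\ref{prop:uniform}). Our main finding is that the obstacle disappears when the seed is drawn from a suitable \emph{non-uniform} distribution. The product $KD$ then becomes, up to logarithmic factors, the sum $K+D$; see Table~\ref{tab:summary}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Scheme & Stored bits & Satisfies \eqref{eq:binomial} & Set-up time\\
\midrule
$K$ uniform permutations & $\Theta(KD\log D)$ & yes & polynomial\\
$K$ min-wise independent permutations & $\Theta(KD)$ & yes & polynomial\\
C-MinHash & $\Theta(D\log D)$ & no & polynomial\\
Theorem~\ref{thm:minhash} & $O(D)$, expected & yes & $2^{\poly(K,\log D)}$\\
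Theorem~\ref{thm:poly} & $O(D\log D)$ & yes & expected polynomial\\
\bottomrule
\end{tabular}
\caption{Memory for $2\leq K\leq D/\log^2D$ hashes. Even one exact hash needs $\Omega(D)$ bits.}
\label{tab:summary}
\end{table}

The memory is governed by the number $r$ of vectors whose sketches must have the right \emph{joint} distribution. It is asymptotically $r$ bits per feature, whatever the value of $K$ between $r$ and $o(D/\log D)$ (Theorem~\ref{thm:memory}). The saving is also not special to MinHash. Over a finite field, a random Toeplitz matrix has $K+D-1$ free entries and maps each vector to exactly the same distribution as a fully random matrix does~\citep{MNT93}. For real projections the corresponding circulant trick loses some accuracy~\citep{Yu17}. Theorem~\ref{thm:general} shows that every streaming sketch admits a lossless saving of this kind.

Several earlier ideas enter the proofs. Small non-uniform sample spaces can be obtained from linear programming~\citep{KM94,BCFM00}, but this gives no fast way to evaluate the stored object. \citet{AGM03} and \citet{AL13} turn almost $k$-wise independent bits and permutations into exactly independent ones, using characters and group representations. A general sketch has no such symmetry. It may also have outcomes of probability $2^{-\Omega(KD)}$, far below the additive error of any short-seed generator. Lemma~\ref{lem:reweight} deals with both difficulties. Zero error has been studied for a different streaming task, sampling from a single stream, by \citet{JWZ22}.\\

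\noindent\textbf{Roadmap:} Section~\ref{sec:memory} determines the necessary memory without regard to running time. Section~\ref{sec:block} attains it up to a constant factor with fast evaluation, for MinHash and for general sketches. Section~\ref{sec:poly} gives the construction with polynomial set-up time. All proofs are in the Appendix.

\section{The Memory Required by Exact MinHash}\label{sec:memory}

\begin{definition}\label{def:exact}
A random tuple of permutations $(\pi_1,\dots,\pi_K)$ is \textbf{$r$-exact} if, for all non-empty $S_1,\dots,S_r\subseteq[D]$, the array $(h_k(S_j))_{k\leq K,\,j\leq r}$ has the same distribution as under $K$ independent uniform permutations.
\end{definition}

Already for $r=1$, taking $S_1=\bm v\cup\bm w$ shows that the collision indicators of every pair are independent Bernoulli$(J)$ variables. Every statement about the collisions of a pair then holds unchanged. So does every statement about a dataset that is derived from pairs by a union bound or by linearity of expectation. The restriction to hashes of the form \eqref{eq:hash} is natural, because every hash with collision probability $J$ is equivalent to a min-wise independent permutation~\citep{BM01}.

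We first explain why the usual constructions cannot be exact. The argument is the $K$-fold form of a divisibility argument of \citet{BCFM00}.

\begin{restatable}[Uniform Seeds]{proposition}{propUniform}\label{prop:uniform}
Suppose that $K$ hash functions are determined by a seed drawn uniformly from a finite set $\Omega$, and that \eqref{eq:binomial} holds for every pair. Then $\lcm(1,\dots,D)^K$ divides $|\Omega|$. In particular $\log|\Omega|\geq(\log e-o(1))KD$ as $D\to\infty$, and a seed made of independent uniform permutations of $[D]$ must contain at least $K$ of them.
\end{restatable}

Let $M(D,K,r)$ be the logarithm of the smallest support size of an $r$-exact tuple. Up to rounding, this is the number of bits needed to store the tuple in the worst case. The entropy of the tuple bounds the expected number of bits from below.

\begin{restatable}[Optimal Memory]{theorem}{thmMemory}\label{thm:memory}
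For all $D,K,r$,
\begin{equation*}
\max\big\{\min(r,K)(D-1),\ K\log D\big\}\leq M(D,K,r)\leq r(D+K\log D).
\end{equation*}
Thus $M(D,K,r)=(1+o(1))rD$ when $r\leq K=o(D/\log D)$. Moreover, every $r$-exact tuple has entropy at least $\min(r,K)(D-1)/(2\ln2)$ bits.
\end{restatable}

The upper bound is only an existence statement. It stores an index into an exponentially long list of tuples, from which the hashes cannot be computed without the list. The next two sections remove this defect.

\section{Exact MinHash with Optimal Memory and Fast Evaluation}\label{sec:block}

The construction uses very little about MinHash, so we present it for general sketches.

\begin{definition}\label{def:sketch}
Let $1\leq r\leq s$ be integers with $D\leq2^s$. An \textbf{$(r,s)$-sketch} reads an input $v_1,\dots,v_D\in\{0,1\}^r$ together with random \emph{words} $\omega_1,\dots,\omega_D\in\{0,\dots,A-1\}$, where $A\leq2^s$. It has at most $2^s$ states and a fixed initial state. At step $i$ it moves from state $y$ to state $y'$ with a given probability $p_i(y'\mid y,v_i,\omega_i)$. A distribution of $(\omega_1,\dots,\omega_D)$ is \textbf{faithful} if, for every input, the final state has the same distribution as with independent uniform words.
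\end{definition}

Independent words take up to $sD$ bits. Let $B$ be the smallest power of two with $B\geq s/r$, and let $L=30s$. We split the features into consecutive blocks of length $B$, padding the last block with steps that do nothing. Algorithm~\ref{alg:block} generates the words of a block from an $L$-bit seed by the generator of \citet{Nisan92}. As in \citet{SZ99}, the maps that define the generator are shared by many seeds. The new step is to reject a few seeds and to compensate for them exactly.

\begin{algorithm}[h]
\textbf{Input:} Affine Toeplitz maps $g_1,\dots,g_{\log B}$ on $\{0,1\}^L$. For each block $I$, weights $\lambda_I:\{0,1\}^L\to[0,1]$ and a distribution $\nu_I$ of the words in $I$.

\vspace{0.08in}
\textbf{Set-up:} Store the maps $g_\ell$. Then, independently for each block $I$:

\hspace{0.2in}Draw $z_I\in\{0,1\}^L$ uniformly. With probability $\lambda_I(z_I)$, store $z_I$.

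\hspace{0.2in}Otherwise draw the words of $I$ from $\nu_I$ and store them in full.

\vspace{0.08in}
\textbf{Evaluation of $\omega_i$:} Let $i$ have position $j\in\{0,\dots,B-1\}$ in block $I$.

\hspace{0.2in}If $I$ is stored in full, return the stored word. Otherwise set $z\leftarrow z_I$.

\hspace{0.2in}For $\ell=\log B$ down to $1$: if $\lfloor j/2^{\ell-1}\rfloor$ is odd, set $z\leftarrow g_\ell(z)$.

\hspace{0.2in}Return $z\bmod A$, reading $z$ as an integer.
\caption{Block generator}\label{alg:block}
\end{algorithm}

The weights come from the following lemma. It says that a pairwise independent sample, once a small part of it is discarded, is part of a distribution that has exactly the right expectations. The loss depends only on the dimension of the space of test functions, however rare the events that these functions detect. For a measure $P$ we write $P(\phi)=\sum_xP(x)\phi(x)$, so that $P(1)$ is its mass. Inequalities between measures are pointwise, and $\delta_x$ is the unit mass at $x$.

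\begin{restatable}[Exact Completion]{lemma}{lemReweight}\label{lem:reweight}
Let $\mu$ be a probability measure on a finite set $\Omega$. Let $V$ be a space of real functions on $\Omega$ that contains the constants and has dimension at most $N$. Let $(X_z,\lambda_z)_{z\in Z}$ be finitely many pairwise independent random elements of $\Omega\times[0,1]$, and suppose that $P=|Z|^{-1}\sum_z\lambda_z\delta_{X_z}$ satisfies $\E P\leq\mu$. Then, depending on the outcome, one can choose weights $0\leq\lambda'_z\leq\lambda_z$ and a probability measure $\mu'$ such that $P'=|Z|^{-1}\sum_z\lambda'_z\delta_{X_z}$ satisfies
\begin{equation*}
P'\leq\mu',\qquad \mu'(\phi)=\mu(\phi)\ \text{ for all }\phi\in V,\qquad \E[P(1)-P'(1)]\leq2N|Z|^{-1/3}.
\end{equation*}
\end{restatable}

Applying the lemma at each level of the generator gives the main theorem.

\begin{restatable}[Exact Simulation]{theorem}{thmGeneral}\label{thm:general}
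For every $(r,s)$-sketch, the inputs of Algorithm~\ref{alg:block} can be chosen so that its words are faithful. The stored data take
\begin{equation*}
O\big(rD+s\log(2s/r)\big)\ \text{bits},
\end{equation*}
both in expectation and with probability at least $1-2^{-2s}$. Each word is computed from the stored data in $s\polylog(2s)$ bit operations.
\end{restatable}

The objects $\lambda_I$ and $\nu_I$ are used only during set-up and are not stored. If the transition probabilities are given as rationals of $\poly(s)$ bits, all the inputs can be found by exhaustive search and linear programming in time $2^{\poly(s)}$.

For MinHash, the word $\omega_i$ holds the $K$ keys by which feature $i$ is ranked. Keys of finite length can tie, and the proof of the next result breaks these ties exactly.

\begin{restatable}[Exact MinHash]{theorem}{thmMinhash}\label{thm:minhash}
For all $D,K,r$ there is an $r$-exact tuple that is stored in $O\big(r(D+K\log^2(DK))\big)$ bits, both in expectation and with probability at least $1-1/D$. The $K$ hashes of a set $S$ are computed from the stored data in $|S|\,rK\polylog(rDK)$ bit operations.
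\end{restatable}

By Theorem~\ref{thm:memory}, the memory is optimal up to a constant factor for $r\leq K\leq D/\log^2D$. For fixed $r$ and $K=o(D/\log D)$, it is a vanishing fraction of the $\log D!$ bits of one permutation.

\begin{remark}
Theorem~\ref{thm:general} also applies to a $K\times D$ matrix of random signs, with the partial sums as the state. Thus $O(r(D+K\log^2(DK)))$ expected bits reproduce the exact joint distribution of the random projections of any $r$ binary vectors.
\end{remark}

\begin{remark}\label{rem:super}
Exactness can be combined with variance reduction. SuperMinHash~\citep{Ertl17} draws the keys of different features independently but stratifies the $K$ keys of each feature. Its variance is below that of MinHash, by a factor of about two when $|\bm v\cup\bm w|<K$. The distribution of its winners can be reproduced exactly within the memory bound of Theorem~\ref{thm:minhash}; see Appendix~\ref{app:minhash}.
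\end{remark}

\section{Exact MinHash with Polynomial Set-up Time}\label{sec:poly}

We now make the set-up efficient for $r=1$, the case that gives \eqref{eq:binomial}. Let $q$ be the least positive integer with $2^q\geq2K(6qD)^2$, so that $q=O(\log(DK))$, and put
\begin{equation}\label{eq:parameters}
Q=2^q,\qquad t=6q,\qquad n=D+Kq,\qquad d=4\lceil n/q\rceil,\qquad m=200td.
\end{equation}
We identify the field with $Q$ elements with the ordered set $\{0,\dots,Q-1\}$. A \emph{cell} is a triple $c=(k,i,j)\in[K]\times[D]\times[t]$, and the cells with a given $k$ form \emph{column $k$}. We label the cells by distinct field elements.

A \emph{seed} consists of a polynomial $F_0$ of degree less than $2m$ and polynomials $F_1,\dots,F_t$ of degree less than $d$. It defines a table $x$ and keys $y$ by
\begin{equation}\label{eq:table}
x_{k,i,j}=F_0(k,i,j)+F_j(k,i,j),\qquad y_{k,i}=\min_{j\in[t]}x_{k,i,j}.
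\end{equation}
Let $T(x)=1$ if no column contains two equal entries, and $T(x)=0$ otherwise. When $T(x)=1$, the permutation $\pi_k$ ranks the features by their keys $y_{k,i}$.

Let $P$ be the distribution of $x$ for a uniform seed; it is $2m$-wise independent. Let $U$ be the uniform distribution on all tables, and let $u=\E_UT$. Under $U$ conditioned on $T=1$, the permutations are independent and uniform by symmetry. We will reweight $P$ so that the winners of each set cannot distinguish it from this ideal distribution. The first step is a family of bounded functions, each of which changes one test expectation and no other. Its construction adapts the M\"obius inversion of choice probabilities due to \citet{BM60}.

\begin{restatable}[Dual Basis]{lemma}{lemDual}\label{lem:dual}
There are an index set $\cA\ni0$ with $|\cA|\leq2^DD^K$ and polynomial-time computable functions $\phi_\alpha,\psi_\alpha$ of $(\pi_1,\dots,\pi_K)$, $\alpha\in\cA$, with $\phi_0=\psi_0=1$ and the following properties.
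\begin{enumerate}
\item[(i)] For every non-empty $S$, every function of $(h_1(S),\dots,h_K(S))$ is in the span of the $\phi_\alpha$.
\item[(ii)] For independent uniform permutations, $\E[\phi_\beta\psi_\alpha]=\one\{\alpha=\beta\}$.
\item[(iii)] $|\psi_\alpha|\leq2^DD^{K+1}$.
\end{enumerate}
\end{restatable}

The factor $2^D$ occurs once in (iii), although there are $K$ permutations. The reason is that all $K$ hashes look at the same set $S$, so one permutation is enough to single out that set. Now define the error matrix
\begin{equation}\label{eq:error}
\cE_{\beta\alpha}=\frac{\E_P[T\phi_\beta\psi_\alpha]-\E_U[T\phi_\beta\psi_\alpha]}{u}.
\end{equation}
Computing it by enumerating all seeds would be too slow, even if done very rarely. It suffices, however, to have an unbiased estimate that is \emph{always} tiny. The short polynomials $F_1,\dots,F_t$ are included to make such an estimate possible.

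\begin{restatable}[Unbiased Error Estimates]{lemma}{lemEstimate}\label{lem:estimate}
For all $\alpha,\beta\in\cA$, one can sample in expected time $2^{14n}\poly(D,K)$ a rational random variable $\hat\cE_{\beta\alpha}$ with mean $\cE_{\beta\alpha}$ and $|\hat\cE_{\beta\alpha}|\leq2^{2-18n}$.
\end{restatable}

Algorithm~\ref{alg:poly} inverts $\mathrm{Id}+\cE$ by the random series method of von Neumann and Ulam~\citep{FL50}. It calls the expensive estimator so rarely that the expected cost is polynomial. A rare and slow correction step is a known device in perfect sampling~\citep{GLMP24}.

\begin{algorithm}[h]
\textbf{Input:} $D$ and $K$.\qquad\textbf{Output:} A seed $(F_0,\dots,F_t)$.

\vspace{0.08in}
1. Draw a uniform seed. If $T(x)=0$, start again.

2. Set $\hat\rho\leftarrow1$, $w\leftarrow1$, $\alpha\leftarrow0$ and $\gamma\leftarrow2^{-14n}$.

3. While a fresh coin with heads probability $\gamma$ shows heads:

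\hspace{0.3in}Draw $\beta\in\cA$ uniformly, and draw a fresh estimate $\hat\cE_{\beta\alpha}$.

\hspace{0.3in}Set $w\leftarrow-w\,|\cA|\,\hat\cE_{\beta\alpha}/\gamma$, then $\hat\rho\leftarrow\hat\rho+w\,\psi_\beta(\pi_1,\dots,\pi_K)$, then $\alpha\leftarrow\beta$.

4. With probability $2\hat\rho/3$, output the seed. Otherwise start again.
\caption{Sampling an exact polynomial seed}\label{alg:poly}
\end{algorithm}

\begin{restatable}[Polynomial Set-up]{theorem}{thmPoly}\label{thm:poly}
Algorithm~\ref{alg:poly} runs in expected time $\poly(D,K)$ using fair random bits, and its output defines a $1$-exact tuple. The output always has $O\big((D+K\log(DK))\log(DK)\big)$ bits. From it, all hashes of a batch of vectors with $z$ non-zero entries in total are computed in time $(zK+D)\polylog(DK)$.
\end{restatable}

For $K\leq D/\log D$ this is the memory of a constant number of permutations. The constant is large, and we have not tried to optimize it.

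\section{Conclusion}

C-MinHash showed that the mean and variance guarantees of MinHash do not require $K$ permutations. We have shown that the entire distribution does not require them either. For a wide range of $K$, the $K$ exactly independent hashes need asymptotically no more memory than one exact hash, provided that the seed is not uniform. The same saving is available, with fast evaluation, for every streaming sketch.

These results settle the order of the memory, but they are not yet a practical replacement for C-MinHash, which needs only two table look-ups per hash and per non-zero entry. We also do not obtain optimal memory and polynomial set-up time in a single construction, and Theorem~\ref{thm:poly} covers only $r=1$. Both questions remain open.

\newpage
\appendix

\noindent\textbf{\LARGE Appendix}

\section{Proofs of Technical Results}

\paragraph{Notations.} Two measures \emph{agree on} a space $V$ if they give the same value to every $\phi\in V$. We use the following standard facts.
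\begin{itemize}
\item \emph{Auerbach's lemma.} Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
\item \emph{Toeplitz hashing}~\citep{MNT93}. Let $g(z)=Hz+b$ over $\mathbb F_2$, where $H$ is a uniform $L\times L$ Toeplitz matrix and $b$ is an independent uniform vector. Then the values $g(z)$ are uniform and pairwise independent. The map takes $3L-1$ bits to store and one convolution to evaluate.
\item \emph{A tail bound}~\citep[Lemma 2.3]{BR94}. If $d\geq4$ is even and $X$ is a sum of $d$-wise independent $[0,1]$-valued variables with $\E X=\mu$, then for $a>0$,
\begin{equation}\label{eq:BR}
\Pr[|X-\mu|\geq a]\leq8\Big(\frac{d\mu+d^2}{a^2}\Big)^{d/2}.
\end{equation}
\item \emph{Fast arithmetic}~\citep{GG13}. Convolution of length $\ell$, and evaluation of a polynomial of degree less than $\ell$ at $\ell$ points, take $\ell\polylog\ell$ field operations.
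\end{itemize}

\subsection{Proof of Proposition \ref{prop:uniform}}

\propUniform*

\begin{proof}
For $f\leq D$, the pair $\bm v=\{1\}$, $\bm w=[f]$ has $J=1/f$. All $K$ hashes collide with probability $f^{-K}$, and this must be a multiple of $1/|\Omega|$. Hence $f^K$ divides $|\Omega|$ for every $f\leq D$, which is the first claim. By the prime number theorem, $\lcm(1,\dots,D)=e^{(1+o(1))D}$. Finally, by Bertrand's postulate there is a prime $p$ with $D/2<p\leq D$. It divides $D!$ exactly once, so $p^K$ divides $(D!)^\ell$ only if $\ell\geq K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:memory}}

\thmMemory*

\begin{proof}
A distribution on tuples is $r$-exact if and only if it satisfies one linear equation for each choice of $S_1,\dots,S_r$ and each array of winners. There are at most $2^{rD}D^{rK}$ equations, and they imply that the total mass is one. The uniform distribution is a non-negative solution. Hence there is a basic non-negative solution, whose support is no larger than the number of equations. This proves the upper bound.

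For the lower bounds, $(h_k([D]))_{k\leq K}$ is uniform on $[D]^K$, so the support has at least $D^K$ points. Next let $\ell=\min(r,K)$ and $Y_k=\{i:\pi_k(i)>\pi_k(1)\}$. For $A_1,\dots,A_\ell\subseteq\{2,\dots,D\}$,
\begin{equation*}
\Pr[Y_k\supseteq A_k\text{ for all }k\leq\ell]=\Pr[h_k(A_k\cup\{1\})=1\text{ for all }k\leq\ell].
\end{equation*}
The right side involves at most $r$ sets, so it is determined by $r$-exactness. By inclusion--exclusion, $(Y_1,\dots,Y_\ell)$ has the same distribution as under independent uniform permutations. In particular it takes all $2^{\ell(D-1)}$ possible values, and its entropy is $\ell H(Y_1)$.

To bound $H(Y_1)$, generate a uniform permutation from independent uniform keys in $[0,1]$. Given that feature 1 has key $\xi$, the other features belong to $Y_1$ independently with probability $1-\xi$. Conditioning does not increase entropy, so
\begin{equation*}
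H(Y_1)\geq(D-1)\int_0^1\big(-\xi\log\xi-(1-\xi)\log(1-\xi)\big)\,d\xi=\frac{D-1}{2\ln2}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:reweight}}

\lemReweight*

\begin{proof}
Put $\bar P=\E P$. Since $\bar P\leq\mu$, the measure $P$ is almost surely carried by the support of $\mu$. We may therefore replace $\Omega$ by this support, so that $\phi\mapsto\mu(|\phi|)$ is a norm on $V$.

\vspace{0.05in}
\textbf{Step 1. The loss for a fixed outcome.} Maximize $P'(1)$ over non-negative measures $P'$ and $\nu$ such that $P'\leq P$ and $P'+\nu$ agrees with $\mu$ on $V$. This linear program is feasible (take $P'=0$, $\nu=\mu$) and bounded. For an optimal solution set $\mu'=P'+\nu$, which is a probability measure because $1\in V$. Set $\lambda'_z=\lambda_zP'(X_z)/P(X_z)$, with $0/0=0$. It remains to bound the loss $P(1)-P'(1)$.

The dual program minimizes $\mu(\Phi)+P(\eta)$ over $\Phi\in V$ and functions $\eta$ on $\Omega$, subject to $\Phi\geq0$, $\eta\geq0$ and $\Phi+\eta\geq1$. The best $\eta$ is $1-\min(\Phi,1)$. By strong duality,
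\begin{equation}\label{eq:dual}
P(1)-P'(1)=\max_{\Phi\in V,\ \Phi\geq0}\big[P(\min(\Phi,1))-\mu(\Phi)\big].
\end{equation}
Since $\Phi=0$ is allowed and $P(1)\leq1$, we may restrict the maximum to $\mu(\Phi)\leq1$.

\vspace{0.05in}
\textbf{Step 2. Truncation.} Let $u_1,u_2,\dots$ be an Auerbach basis of $V$ for the norm $\mu(|\cdot|)$. It has at most $N$ elements and does not depend on the outcome. Every $\Phi\geq0$ in $V$ with $\mu(\Phi)\leq1$ has coordinates in $[-1,1]$. Put $\tau=|Z|^{1/3}$, and let $\chi$ be the indicator of the set where $\sum_j|u_j|\leq\tau$. Markov's inequality gives $\mu(1-\chi)\leq N/\tau$. Since $\min(\Phi,1)\leq(1-\chi)+\Phi\chi$ and $\mu(\Phi)\geq\bar P(\Phi\chi)$, equation \eqref{eq:dual} yields
\begin{equation*}
P(1)-P'(1)\leq P(1-\chi)+\sum_j\big|P(u_j\chi)-\bar P(u_j\chi)\big|.
\end{equation*}
The first term has mean at most $N/\tau$. By pairwise independence and $\lambda_z^2\leq\lambda_z$,
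\begin{equation*}
Var[P(u_j\chi)]\leq\frac{\bar P(u_j^2\chi)}{|Z|}\leq\frac{\tau\,\mu(|u_j|)}{|Z|}=\frac{\tau}{|Z|}.
\end{equation*}
The expected loss is thus at most $N/\tau+N\sqrt{\tau/|Z|}=2N|Z|^{-1/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\thmGeneral*

\begin{proof}
We have $B\leq2s/r$, and the padded length $D'$ is at most $D+B\leq2^{s+1}$. Let $I$ be a dyadic interval inside a block. For states $y,y'$ and an input on $I$, consider the probability that the steps in $I$ lead from $y$ to $y'$, as a function of the words in $I$. Let $V_I$ be the span of these functions. Summing over $y'$ shows that $1\in V_I$, and
\begin{equation*}
\dim V_I\leq2^{2s+rB}\leq2^{4s}=:N.
\end{equation*}
Call a distribution of the words in $I$ \emph{good} if it agrees with the uniform distribution on $V_I$. In other words, it gives the correct expected transition matrix for every input. Transition matrices multiply along consecutive intervals. Hence the product of good distributions on the two halves of $I$ is good, and the product of good distributions on all blocks is faithful.

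Let $Z=\{0,1\}^L$, draw the Toeplitz maps $g_\ell$ independently and uniformly, and define
\begin{equation*}
G_0(z)=z\bmod A,\qquad G_\ell(z)=\big(G_{\ell-1}(z),\,G_{\ell-1}(g_\ell(z))\big).
\end{equation*}
From a stored seed $z$, Algorithm~\ref{alg:block} evaluates the entries of $G_{\log B}(z)$. For each dyadic interval $I$ of length $2^\ell$, we construct weights $\lambda_I:Z\to[0,1]$ and a good distribution $\mu_I$, depending only on $g_1,\dots,g_\ell$, such that
\begin{equation}\label{eq:dominated}
P_I:=\frac1{|Z|}\sum_{z\in Z}\lambda_I(z)\,\delta_{G_\ell(z)}\leq\mu_I.
\end{equation}
Write $\epsilon_I=1-P_I(1)$.

\vspace{0.05in}
\textbf{1) When $\ell=0$.} Let $\mu_I$ be uniform and let $\lambda_I(z)=\one\{z<A\lfloor2^L/A\rfloor\}$. Then \eqref{eq:dominated} holds and $\epsilon_I\leq2^{s-L}$.

\vspace{0.05in}
\textbf{2) When $\ell\geq1$.} Let $I_1,I_2$ be the halves of $I$, and condition on $g_1,\dots,g_{\ell-1}$. Put
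\begin{equation*}
X_z=G_\ell(z),\qquad\lambda_z=\lambda_{I_1}(z)\,\lambda_{I_2}(g_\ell(z)).
\end{equation*}
The pair $(X_z,\lambda_z)$ is a fixed function of $g_\ell(z)$, so these pairs are pairwise independent. Since $g_\ell(z)$ is uniform, the measure $P$ of Lemma~\ref{lem:reweight} satisfies
\begin{equation*}
\E P=P_{I_1}\otimes P_{I_2}\leq\mu_{I_1}\otimes\mu_{I_2}.
\end{equation*}
Apply the lemma with $\mu=\mu_{I_1}\otimes\mu_{I_2}$ and $V=V_I$, and set $\lambda_I(z)=\lambda'_z$ and $\mu_I=\mu'$. Then $\mu_I$ is good, \eqref{eq:dominated} holds, and
\begin{equation*}
\E_{g_\ell}[\epsilon_I]\leq1-(1-\epsilon_{I_1})(1-\epsilon_{I_2})+2N2^{-L/3}\leq\epsilon_{I_1}+\epsilon_{I_2}+2^{1-6s}.
\end{equation*}

There are $D'$ intervals of length one and fewer than $D'$ longer ones. Summing the recursion gives
\begin{equation*}
\E\sum_{\text{blocks }I}\epsilon_I\leq2^{s+1}\big(2^{-29s}+2^{1-6s}\big)\leq2^{3-5s}\leq2^{-2s}.
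\end{equation*}
Fix maps $g_\ell$ for which the sum is at most $2^{-2s}$. For each block with $\epsilon_I>0$, put $\nu_I=(\mu_I-P_I)/\epsilon_I$, which is a probability measure by \eqref{eq:dominated}. If $\epsilon_I=0$ then $\nu_I$ is never used. Algorithm~\ref{alg:block} gives block $I$ the distribution $P_I+\epsilon_I\nu_I=\mu_I$, independently of the other blocks. Its words are therefore faithful.

The maps take at most $3L\log B=O(s\log(2s/r))$ bits. Each block has a slot of $L+1$ bits that holds either its seed or a pointer to its words, for a total of $O(rD+s)$ bits. A block stored in full takes at most $Bs\leq2s^2$ further bits, and the expected number of such blocks is at most $2^{-2s}$. This gives both memory bounds. Evaluating a word takes at most $\log B$ convolutions and one division on $O(s)$ bits.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minhash}}\label{app:minhash}

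\thmMinhash*

\begin{proof}
Let $Q$ be the smallest power of two with $Q\geq KD^3$. The word $\omega_i$ consists of $K$ keys $x_{1,i},\dots,x_{K,i}\in\{0,\dots,Q-1\}$, so $A=Q^K$. Let $\tau_1,\dots,\tau_K$ be independent uniform permutations, independent of the words. The permutation $\pi_k$ ranks the features by $(x_{k,i},\tau_k(i))$ in lexicographic order. With independent uniform words, the $\pi_k$ are independent and, by symmetry, uniform.

We describe a sketch that finds the winners. Its input $v_i\in\{0,1\}^r$ records which of $S_1,\dots,S_r$ contain $i$. After step $i$, for each $k$ and $j$, the state holds a blank if $S_j\cap[i]$ is empty. Otherwise it holds the winner of $S_j\cap[i]$ under $\pi_k$, the key of this winner, and its rank under $\tau_k$ among the first $i$ features. For each $k$ the state also holds a flag, which is raised if a new element of $S_1$ has the same key as the current winner of $S_1$.

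The rank of feature $i$ under $\tau_k$ among the first $i$ features is uniform on $[i]$ and independent of the order of the earlier features. Together with $v_i$, $\omega_i$ and the old state, these $K$ ranks determine the new state. So this is an $(r,s)$-sketch with $s=O(rK\log(DK))$. Generate its words by Theorem~\ref{thm:general}. The final state contains the array $(h_k(S_j))$, so the resulting tuple is $r$-exact. The words satisfy the stated bounds on memory and time.

The permutations $\tau_k$ matter only if some tie $x_{k,i}=x_{k,i'}$ occurs, and we store them only in that case. On the input $S_1=\{i,i'\}$, flag $k$ is raised precisely when this tie occurs. By faithfulness its probability is exactly $1/Q$. The probability of any tie is thus at most $KD^2/(2Q)\leq1/(2D)$, and the $\tau_k$ add $O(K\log D)$ bits in expectation. The probability that they are stored, or that some block is stored in full, is at most $1/(2D)+2^{-2s}\leq1/D$.
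\end{proof}

For Remark~\ref{rem:super}, let $\omega_i$ also contain a uniform permutation $\sigma_i$ of $[K]$, so that $A=K!\,Q^K$, and use the keys $Q\sigma_i(k)+x_{k,i}$. SuperMinHash uses $\sigma_i(k)$ plus an independent uniform number in $[0,1)$. Here $x_{k,i}$ plays the role of the first $\log Q$ bits of that number, and $\tau_k$ that of the order given by the remaining bits. With independent uniform words, the two rules therefore give the same distribution of permutations. Each tie has probability $1/(KQ)$, and the proofs of exactness and of the memory bound are unchanged.

\subsection{Proof of Lemma \ref{lem:dual}}

\lemDual*

\begin{proof}
\textbf{Step 1. One permutation.} Write $h(S)$ for the winner under a uniform permutation. For $|S|\geq2$ let $i^*=\max S$. Put $a_{S,i^*}=b_{S,i^*}=1$, and for $i\in S\setminus\{i^*\}$ put
\begin{equation*}
a_{S,i}=\one\{h(S)=i\}-\frac1{|S|},\qquad b_{S,i}=|S|\big(\one\{h(S)=i\}-\one\{h(S)=i^*\}\big).
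\end{equation*}
The functions $a_{S,i}$, $i\in S$, span all functions of $h(S)$. Since $h(S)$ is uniform on $S$,
\begin{equation}\label{eq:local}
\E[b_{S,i}\,a_{S,j}]=\one\{i=j\}\qquad(i,j\in S).
\end{equation}

We also need a dual function that separates different sets. Fix $i\in S\setminus\{i^*\}$. For $\{i,i^*\}\subseteq R\subseteq S$, consider the event that $R$ occupies the last $|R|$ ranks, with $i$ first and $i^*$ second among them. Its probability is $1/C_R$, where
\begin{equation*}
C_R=D(D-1)\binom{D-2}{|R|-2}\leq D^22^D.
\end{equation*}
Let $\Delta_R$ equal $C_R$ on this event, $-C_R$ on the event with $i$ and $i^*$ exchanged, and $0$ elsewhere. Then $\E\Delta_R=0$. Exchanging $i$ and $i^*$ is a bijection between the two events. It changes the winner of a set $S'$ exactly when $\{i,i^*\}\subseteq S'\subseteq R$, and then the winner changes from $i$ to $i^*$. Hence
\begin{equation*}
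\E\big[\Delta_R\,\one\{h(S')=j\}\big]=\one\big\{\{i,i^*\}\subseteq S'\subseteq R\big\}\big(\one\{j=i\}-\one\{j=i^*\}\big).
\end{equation*}
Define
\begin{equation*}
b^*_{S,i}=\sum_{\{i,i^*\}\subseteq R\subseteq S}(-1)^{|S\setminus R|}\Delta_R.
\end{equation*}
Since $\sum_{R:\,S'\subseteq R\subseteq S}(-1)^{|S\setminus R|}=\one\{S'=S\}$ and $\E b^*_{S,i}=0$, we obtain
\begin{equation}\label{eq:global}
\E[b^*_{S,i}\,a_{S',j}]=\one\{S'=S,\ j=i\}\qquad(|S'|\geq2,\ j\in S').
\end{equation}
For a given permutation, the positions of $i$ and $i^*$ determine the only $R$ for which $\Delta_R$ can be non-zero. So $b^*_{S,i}$ is computable in polynomial time and $|b^*_{S,i}|\leq D^22^D$.

\vspace{0.05in}
\textbf{Step 2. $K$ permutations.} Let $\cA$ consist of $0$ and all $\alpha=(S,i_1,\dots,i_K)$ with $|S|\geq2$, $i_k\in S$, and not all $i_k$ equal to $\max S$. Then $|\cA|\leq2^DD^K$. For such an $\alpha$, let $k_0$ be the first index with $i_{k_0}\neq\max S$, and put
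\begin{equation*}
\phi_\alpha=\prod_{k=1}^Ka_{S,i_k}(\pi_k),\qquad\psi_\alpha=b^*_{S,i_{k_0}}(\pi_{k_0})\prod_{k\neq k_0}b_{S,i_k}(\pi_k).
\end{equation*}
Property (i) follows by taking products of the spanning sets of Step 1, and (iii) follows from $|b_{S,i}|\leq D$.

For (ii), the expectation factors over $k$. If exactly one of $\alpha,\beta$ is $0$, some factor has mean zero. Otherwise let $\beta=(S',j_1,\dots,j_K)$. By \eqref{eq:global}, factor $k_0$ equals $\one\{S'=S,\ j_{k_0}=i_{k_0}\}$. When $S'=S$, every other factor equals $\one\{j_k=i_k\}$ by \eqref{eq:local}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:estimate}}

\lemEstimate*

\begin{proof}
By \eqref{eq:parameters}, $4n\leq dq\leq8n$ and $td\geq24n$. Also
\begin{equation}\label{eq:u}
u=\prod_{j<tD}(1-j/Q)^K\geq1-\frac{K(tD)^2}{2Q}\geq\frac34.
\end{equation}
For thresholds $\theta_{k,i}\in\{0,\dots,Q\}$, define the \emph{orthant}
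\begin{equation*}
O_\theta=\one\{y_{k,i}\geq\theta_{k,i}\text{ for all }k,i\}=\one\{x_c\geq\theta_c\text{ for all cells }c\},
\end{equation*}
where $\theta_c=\theta_{k,i}$ for $c=(k,i,j)$.

\vspace{0.05in}
\textbf{Step 1. Reduction to orthants.} Say that a function has \emph{size} at most $\Lambda$ if, on tables with $T=1$, it is an explicit sum of at most $\Lambda$ orthants with coefficients in $[-1,1]$. Repetitions are allowed. A product of orthants is an orthant, so sizes multiply under products. The indicators of $y_{k,i}=\xi$ and of $y_{k,i}<\xi$ have size 2.

Summing over the key of the winner shows that $\one\{h_k(S)=i\}$ has size at most $2Q$. Hence $a_{S,i}$ and $b_{S,i}$ have size at most $4DQ$. For each of the two events in $\Delta_R$, sum over the keys $\xi<\xi'$ of the two distinguished features. The other keys in $R$ must exceed $\xi'$, and the keys outside $R$ must be below $\xi$. Each event thus has size at most $(Q^2/2)2^D$. Multiplying by $C_R$ and summing over the two events and over $R$, we find that $b^*_{S,i}$ has size at most $8^DD^2Q^2$. As $4D\leq Q$, the product $\phi_\beta\psi_\alpha$ has size at most
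\begin{equation*}
8^D(4DQ)^{2K+1}\leq8^DQ^{6K}\leq2^{6n}.
\end{equation*}

It now suffices to sample, in expected time $2^{8n}\poly(D,K)$, an unbiased estimate of
\begin{equation}\label{eq:orthant}
\E_P[TO_\theta]-\E_U[TO_\theta]
\end{equation}
of absolute value at most $2\cdot2^{-td}$. Summing these estimates with their coefficients and dividing by $u$ gives the bound $2^{6n}\cdot2\cdot2^{-24n}\cdot\frac43\leq2^{2-18n}$. Let $\mu=\sum_{k,i}\theta_{k,i}/Q$.

\vspace{0.05in}
\textbf{Step 2. The case $\mu>32d$.} We estimate the two terms of \eqref{eq:orthant} separately.

For $P$, draw $F_0$ uniformly. For each $j\in[t]$, enumerate the $2^{dq}\leq2^{8n}$ choices of $F_j$ and list those for which $x_{k,i,j}\geq\theta_{k,i}$ for all $k,i$. Let $\kappa_j$ be the fraction listed. For a uniform $F_j$, the number of violated inequalities is a sum of $d$-wise independent indicators with mean $\mu$. By \eqref{eq:BR} with $a=\mu$, for every $F_0$,
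\begin{equation*}
\kappa_j\leq8\,(1/16)^{d/2}\leq2^{-d}.
\end{equation*}
If some list is empty, return $0$. Otherwise draw each $F_j$ uniformly from its list and return $T(x)\prod_j\kappa_j$. This has mean $\E_P[TO_\theta]$ and lies in $[0,2^{-td}]$.

For $U$, return $0$ if some $\theta_c=Q$. Otherwise draw each $x_c$ uniformly from $\{\theta_c,\dots,Q-1\}$ and return $T(x)\prod_c(1-\theta_c/Q)$. This has mean $\E_U[TO_\theta]$ and is at most $e^{-t\mu}\leq2^{-td}$.

\vspace{0.05in}
\textbf{Step 3. The case $\mu\leq32d$: a remainder term.} We use truncated inclusion--exclusion, as in \citet{EGLNV98} and \citet{Indyk01}, modified to account for ties. Fix an order of the cells. Let $v_c=1$ if $x_c<\theta_c$. Otherwise let $v_c$ be the number of earlier cells in the same column with value $x_c$. Then $TO_\theta=1$ if and only if all $v_c$ vanish. Let $e_j$ be the $j$-th elementary symmetric polynomial in the $v_c$, and put
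\begin{equation*}
\mathrm{Rem}=TO_\theta-\sum_{j=0}^{m-1}(-1)^je_j.
\end{equation*}

We claim that $|\mathrm{Rem}|\leq e_m$. If all $v_c$ vanish then $\mathrm{Rem}=0$. Otherwise the first non-zero $v_c$ equals 1, because the earlier cells of its column have distinct values. Let $e'_j$ be the elementary symmetric polynomials of the other variables, with $e'_{-1}=0$. Then $e_j=e'_j+e'_{j-1}$, the sum telescopes, and $|\mathrm{Rem}|=e'_{m-1}\leq e_m$.

The variable $v_c$ is a sum of indicators: one of the \emph{low event} $\{x_c<\theta_c\}$, and one of the \emph{copy event} $\{x_c=x_{c'}\geq\theta_c\}$ for each earlier cell $c'$ in its column. A \emph{$j$-pattern} $\zeta$ selects $j$ cells and one of these events for each. Let $\one_\zeta$ indicate that all the selected events occur. Then $e_j=\sum_\zeta\one_\zeta$, summed over $j$-patterns, and each term involves at most $2j$ cells. Since $P$ is $2m$-wise independent, $\E_Pe_j=\E_Ue_j$ for $j<m$. Therefore \eqref{eq:orthant} equals $\E_P[\mathrm{Rem}]-\E_U[\mathrm{Rem}]$.

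\vspace{0.05in}
\textbf{Step 4. Sampling the remainder.} Give the low event of $c$ weight $\theta_c/Q$ and each copy event weight $1/Q$. Let $W_\zeta$ be the product of the weights in an $m$-pattern $\zeta$, and let $W=\sum_\zeta W_\zeta$. The weights of all events sum to at most $t\mu+K(tD)^2/(2Q)\leq33td$. Hence
\begin{equation*}
W\leq\frac{(33td)^m}{m!}\leq\Big(\frac{33e}{200}\Big)^m\leq2^{-m}.
\end{equation*}
If $W=0$ then $e_m$ and $\mathrm{Rem}$ vanish identically, and we return $0$. Otherwise let $\mathcal D$ be $P$ or $U$, and proceed as follows.
\begin{enumerate}
\item Draw an $m$-pattern $\zeta$ with probability $W_\zeta/W$.
\item Visit the at most $2m$ cells involved in $\zeta$, in order. A cell whose low event is selected gets a uniform value below $\theta_c$. A cell whose copy event is selected gets the value of its partner $c'$. Any other involved cell gets a uniform value.
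\item Draw the rest of the table $x$ from $\mathcal D$, conditioned on these values.
\item Return $W\cdot\mathrm{Rem}(x)/e_m(x)$ if $\one_\zeta(x)=1$, and $0$ otherwise.
\end{enumerate}
The result has absolute value at most $W\leq2^{-td}$. Under $\mathcal D$ the involved cells are independent and uniform. So, given $\zeta$, a table $x$ with $\one_\zeta(x)=1$ is produced with probability $\mathcal D(x)/W_\zeta$. The mean of the result is
\begin{equation*}
\sum_\zeta\ \sum_{x:\,\one_\zeta(x)=1}\mathcal D(x)\frac{\mathrm{Rem}(x)}{e_m(x)}=\E_{\mathcal D}[\mathrm{Rem}],
\end{equation*}
because $\sum_\zeta\one_\zeta=e_m$ and $\mathrm{Rem}$ vanishes wherever $e_m$ does. The difference of the results for $P$ and $U$ is the required estimate.

This procedure takes expected polynomial time. The numbers $e_j(x)$ and $W$ are elementary symmetric polynomials in one quantity per cell. They are computed by dynamic programming over the cells, and the same table is used to sample $\zeta$. To condition $P$, draw $F_1,\dots,F_t$ uniformly and then draw $F_0$ uniformly among the solutions of at most $2m$ interpolation conditions.
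\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

\thmPoly*

\begin{proof}
By Lemma~\ref{lem:dual} and $Q\geq D^2$, we have $|\cA|\leq2^n$ and $|\psi_\alpha|\leq2^n$. By Lemma~\ref{lem:estimate}, each pass through the loop multiplies $|w|$ by at most $2^n\cdot2^{2-18n}\cdot2^{14n}=2^{2-3n}$. Since $n\geq2$, it always holds that
\begin{equation*}
|\hat\rho-1|\leq2^n\sum_{j\geq1}2^{(2-3n)j}\leq2^{3-2n}\leq\frac12.
\end{equation*}
In particular $2\hat\rho/3$ is a probability.

Fix a seed with $T(x)=1$. The $j$-th pass occurs with probability $\gamma^j$, its indices are uniform, and the estimates are independent given the indices. Its expected contribution to $\hat\rho$ is therefore $\sum_\alpha\psi_\alpha\,((-\cE)^j)_{\alpha0}$. The absolute row sums of $\cE$ are at most $2^{2-17n}<1$. We may thus sum over $j$, which gives
\begin{equation*}
\rho:=\E[\hat\rho\mid\text{seed}]=\sum_{\alpha\in\cA}\psi_\alpha\,\big((\mathrm{Id}+\cE)^{-1}\big)_{\alpha0}.
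\end{equation*}
By Lemma~\ref{lem:dual}(ii) and \eqref{eq:error}, $\E_P[T\phi_\beta\psi_\alpha]=u\,(\mathrm{Id}+\cE)_{\beta\alpha}$. Consequently
\begin{equation}\label{eq:moments}
\E_P[T\rho\,\phi_\beta]=u\,\one\{\beta=0\}\qquad(\beta\in\cA).
\end{equation}

Taking $\beta=0$ shows that an attempt succeeds with probability $2u/3$, which is at least $1/2$ by \eqref{eq:u}. The table of the accepted seed has density $T\rho/u$ with respect to $P$. By \eqref{eq:moments}, each $\phi_\beta$ has mean $\one\{\beta=0\}$ under this distribution. This is also its mean under independent uniform permutations, by Lemma~\ref{lem:dual}(ii) with $\alpha=0$. By Lemma~\ref{lem:dual}(i), the tuple is $1$-exact.

There are at most two attempts in expectation. Each makes $\gamma/(1-\gamma)\leq2^{1-14n}$ passes in expectation, at an expected cost of $2^{14n}\poly(D,K)$ per estimate. The remaining work is polynomial in $D$, $K$ and the number of passes, which is geometrically distributed. All probabilities are rational, so they can be sampled exactly from fair bits. The expected running time is thus polynomial.

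The seed has $2m+td=O(n)$ coefficients of $q$ bits each, which is the stated size. To hash a batch, we evaluate $F_0$ at $zKt$ points and each of $F_1,\dots,F_t$ at $zK$ points, and take the minima in \eqref{eq:table} and \eqref{eq:hash}. Fast multipoint evaluation does this in time $(zKt+n)\polylog(DK)=(zK+D)\polylog(DK)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2003)]{AGM03}
N.~Alon, O.~Goldreich, and Y.~Mansour. Almost $k$-wise independence versus $k$-wise independence. \emph{Information Processing Letters}, 88(3):107--110, 2003.

\bibitem[Alon and Lovett(2013)]{AL13}
N.~Alon and S.~Lovett. Almost $k$-wise vs.\ $k$-wise independent permutations, and uniformity for general group actions. \emph{Theory of Computing}, 9(15):559--577, 2013.

\bibitem[Bellare and Rompel(1994)]{BR94}
M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling. In \emph{FOCS}, 1994.

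\bibitem[Block and Marschak(1960)]{BM60}
H.~D. Block and J.~Marschak. Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}. Stanford University Press, 1960.

\bibitem[Broder(1997)]{Broder97}
A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[Broder et~al.(2000)]{BCFM00}
A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher. Min-wise independent permutations. \emph{Journal of Computer and System Sciences}, 60:630--659, 2000.

\bibitem[Broder and Mitzenmacher(2001)]{BM01}
A.~Z. Broder and M.~Mitzenmacher. Completeness and robustness properties of min-wise independent permutations. \emph{Random Structures \& Algorithms}, 18(1), 2001.

\bibitem[Chen et~al.(2025)]{CHL25}
X.~Chen, S.~Huang, and X.~Li. Explicit min-wise hash families with optimal size. arXiv:2510.10431, 2025.

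\bibitem[Chen et~al.(2026)]{CHLW26}
X.~Chen, S.~Huang, X.~Li, and H.~Wang. Bounded independence for $k$-min-wise hashing: Tight bounds and limitations of structured hashing. arXiv:2607.27157, 2026.

\bibitem[Dahlgaard et~al.(2017)]{DKT17}
S.~Dahlgaard, M.~B.~T. Knudsen, and M.~Thorup. Fast similarity sketching. In \emph{FOCS}, 2017.

\bibitem[Ertl(2017)]{Ertl17}
O.~Ertl. SuperMinHash -- a new minwise hashing algorithm for Jaccard similarity estimation. arXiv:1706.05698, 2017.

\bibitem[Even et~al.(1998)]{EGLNV98}
G.~Even, O.~Goldreich, M.~Luby, N.~Nisan, and B.~Veli\v{c}kovi\'c. Efficient approximation of product distributions. \emph{Random Structures \& Algorithms}, 13(1), 1998.

\bibitem[Forsythe and Leibler(1950)]{FL50}
G.~E. Forsythe and R.~A. Leibler. Matrix inversion by a Monte Carlo method. \emph{Mathematical Tables and Other Aids to Computation}, 4, 1950.

\bibitem[von~zur Gathen and Gerhard(2013)]{GG13}
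J.~von~zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.

\bibitem[G\"obel et~al.(2024)]{GLMP24}
A.~G\"obel, J.~Liu, P.~Manurangsi, and M.~Pappik. Perfect sampling from rapid mixing. Preprint, 2024.

\bibitem[Indyk(2001)]{Indyk01}
P.~Indyk. A small approximately min-wise independent family of hash functions. \emph{Journal of Algorithms}, 38(1), 2001.

\bibitem[Indyk(2006)]{Indyk06}
P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{Journal of the ACM}, 53(3), 2006.

\bibitem[Jayaram et~al.(2022)]{JWZ22}
R.~Jayaram, D.~P. Woodruff, and S.~Zhou. Truly perfect samplers for data streams and sliding windows. In \emph{PODS}, 2022.

\bibitem[Kacham et~al.(2023)]{KPTW23}
P.~Kacham, R.~Pagh, M.~Thorup, and D.~P. Woodruff. Pseudorandom hashing for space-bounded computation with applications in streaming. In \emph{FOCS}, 2023.

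\bibitem[Kang et~al.(2026)]{KHW26}
K.~Kang, A.~Hood, and B.~H.~W. Wong. Understanding circulant permutation to extend the CMinHash estimator. arXiv:2610.18551, 2026.

\bibitem[Li and Li(2021a)]{LiLi21a}
X.~Li and P.~Li. C-MinHash: Rigorously reducing $K$ permutations to two. arXiv:2109.03337, 2021.

\bibitem[Li and Li(2021b)]{LiLi21b}
X.~Li and P.~Li. C-MinHash: Practically reducing two permutations to just one. arXiv:2109.04595, 2021.

\bibitem[Mansour et~al.(1993)]{MNT93}
Y.~Mansour, N.~Nisan, and P.~Tiwari. The computational complexity of universal hashing. \emph{Theoretical Computer Science}, 107(1), 1993.

\bibitem[Nisan(1992)]{Nisan92}
N.~Nisan. Pseudorandom generators for space-bounded computation. \emph{Combinatorica}, 12(4), 1992.

\bibitem[Saks and Zhou(1999)]{SZ99}
M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{Journal of Computer and System Sciences}, 58(2), 1999.

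\bibitem[Takei et~al.(2000)]{TIS00}
Y.~Takei, T.~Itoh, and T.~Shinozaki. Constructing an optimal family of min-wise independent permutations. \emph{IEICE Transactions on Fundamentals}, E83-A(4), 2000.

\bibitem[Yu et~al.(2017)]{Yu17}
F.~X. Yu, A.~Bhaskara, S.~Kumar, Y.~Gong, and S.-F. Chang. On binary embedding using circulant matrices. \emph{Journal of Machine Learning Research}, 18, 2017.

\end{thebibliography}

\end{document}
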